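\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Dcal{\mathcal{D}}
\def\Kcal{\mathcal{K}}
\def\Pcal{\mathcal{P}}
\def\Rcal{\mathcal{R}}
\def\Ucal{\mathcal{U}}
\def\Xcal{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Hard-Negative Sampling Theory for Contrastive Learning: Optimality of Neural-Collapse is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent class model with equiprobable classes, Neural-Collapse (NC) minimizes the supervised, hard-negative supervised, and unsupervised contrastive losses for very general loss and hardening functions. Jiang, Nguyen, Aeron, and Ishwar asked for a tight lower bound on the fourth loss, that of Hard-negative Unsupervised Contrastive Learning (HUCL), and whether NC attains it. We show that no answer of the same generality is possible. For any $C\ge2$ classes, any $k\ge 9$ negative samples, and a family of loss functions that includes InfoNCE, we construct positive Lipschitz hardening functions $\eta_\beta$, quadratic in one real parameter $\beta$, such that NC minimizes the HUCL loss at $\beta=1/n$ if, and only if, the $n$-th Turing machine never halts. When the machine halts, some representation is strictly better than all representations with zero within-class variance, and the dimension it needs has no computable bound. Consequently, no formula built from arithmetic, exponentials, logarithms, and finite-dimensional optimization gives the tight lower bound. For two classes and InfoNCE, the hardening functions can be taken uniformly as close to a constant as desired. The obstruction concerns exact optimality: dimension $d$ always suffices to come within $O(d^{-1/2})$ of the optimal loss.
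\end{abstract}

\section{Introduction}

Contrastive Learning (CL) trains a representation map by comparing an anchor with one positive sample and $k$ negative samples. Hard-negative sampling favors negatives that the current representation places near the anchor. Jiang, Nguyen, Aeron, and Ishwar \cite{JNAI} model this by a \emph{hardening function}: an arbitrary non-negative, argument-wise non-decreasing function of the $k$ anchor-negative inner products, which reweights the distribution of the negatives. This gives four losses: supervised (SCL), unsupervised (UCL), and their hard-negative versions (HSCL and HUCL).

For $C$ equiprobable classes, three of the four are solved in \cite{JNAI}. For every convex monotone loss function and every hardening function, each of SCL, HSCL, and UCL has an explicit tight lower bound. The bound is attained in dimension $C-1$ by Neural-Collapse (NC), in which each class is mapped to one vertex of a regular simplex inscribed in the unit sphere. For HUCL, a negative may belong to the class of the anchor, and hardening makes such collisions more likely. It is shown in \cite{JNAI} that the HUCL loss is at least the UCL loss. Finding a tight lower bound for HUCL, and deciding whether it is attained exactly at NC, are posed there as open problems.

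One might expect a longer formula, or a criterion on the hardening function that says when NC survives. We construct an example which rules out both.

\subsection{Main contributions}

Theorem~\ref{thm:main} gives a one-parameter family of hardening functions for which the optimality of NC is undecidable. The data model, the loss function, $C$, and $k$ are all fixed, and they satisfy every assumption of the UCL theorem of \cite{JNAI}. The example also shows that the two structural conclusions of that theorem, zero within-class variance and sufficiency of dimension $C-1$, fail for HUCL. No computable function can replace $C-1$. Corollary~\ref{cor:noformula} excludes a formula for the tight lower bound, and Corollary~\ref{cor:mild} shows that arbitrarily mild hardening is enough when $C=2$.

The main tool is Theorem~\ref{thm:emulate}. Despite its monotonicity, a hardening function can make the loss of an anchor reproduce, up to scale and to leading order, \emph{any} form of degree seven in the masses of nested neighborhoods of that anchor. It can do so while keeping every other configuration from beating NC.

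Theorem~\ref{thm:approx} marks the limit of these negative results by showing that approximate optimality needs only moderate dimension. Our hardening functions are designed for the purpose and are not products of univariate functions. We make no claim about particular choices such as exponential tilting.

\section{Related work}

\subsection{Optimal representations in Contrastive Learning}

The latent class model is due to Saunshi et al.\ \cite{Saunshi}, and NC was identified by Papyan, Han, and Donoho \cite{Papyan}. Without hardening, optimality of NC was proved by Graf et al.\ \cite{Graf} for a supervised loss and by Awasthi, Dikkala, and Kamath \cite{ADK} in the latent class model. Nguyen, Aeron, Brown, and Ishwar \cite{NABI} recently treated imbalanced classes, again without hardening, through a convex program over $C\times C$ Gram matrices. In all these works the optimum is described by $C$ vectors. Lee et al.\ \cite{Lee} obtain non-collapsed optima by adding a second kind of positive pair. In our example the positive pairs stay conditionally independent, and hardening alone breaks the collapse.

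For hard negatives, Robinson et al.\ \cite{Robinson} characterize the optimum in a limit of infinitely many worst-case negatives. Jiang et al.\ \cite{JNIA} compare the HSCL and HUCL losses under an additional assumption. The closest work to ours is \cite{JNAI}, whose experiments show HUCL departing from NC at high hardness. Our Lemma~\ref{lem:base} builds on its use of Jensen's inequality and of the positive correlation of monotone functions. We know of no earlier undecidability result for the minimizers of a contrastive loss.

\subsection{Undecidable inequalities}

Hatami and Norin \cite{HN} used Hilbert's tenth problem to prove that linear inequalities between graph homomorphism densities are undecidable. Related results hold for weighted graphs \cite{BRW}, trace polynomials \cite{ABDR}, and symmetric functions \cite{DS}. We take from \cite{HN} the idea of making integers appear in a continuous problem by forcing parts of equal size. In those problems the coefficients of the inequality can be chosen freely. Here the objective is a fixed convex loss, the only freedom is a monotone reweighting, and the candidate minimizer is prescribed. Most of our proof deals with these restrictions. Lemma~\ref{lem:clean} is a clustering argument in the spirit of correlation clustering \cite{BBC}.

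\section{Contrastive Learning Framework}

\subsection{Mathematical model}

\noindent\textit{Notation:} $a_{1:k}:=(a_1,\ldots,a_k)$, $t_+:=\max\{t,0\}$, and $\langle t\rangle$ is the point mass at $t$. A \emph{form} is a homogeneous real polynomial. Throughout, $C\ge2$, $k\ge9$, and $b:=-1/(C-1)$.

The data space is partitioned into measurable sets $\Xcal_1,\ldots,\Xcal_C$, and class $y$ has an atomless distribution $s(\cdot|y)$ on $\Xcal_y$. Uniform distributions on disjoint intervals are an example. The label $y$ is uniform, and the anchor $x$ and positive sample $x^+$ are IID from $s(\cdot|y)$ given $y$. The reference distribution of a negative sample is $p^-:=\frac1C\sum_y s(\cdot|y)$.

A \emph{representation} is a measurable map $f$ from the data space into the unit ball of $\RR^d$, for any finite $d$. It has \emph{zero within-class variance} if it is almost surely constant on each class. It \emph{exhibits NC} if, in addition, these constants $\mu_{1:C}$ are unit vectors with $\mu_y^\top\mu_{y'}=b$ for $y\ne y'$.

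\begin{definition}[Regular loss function]\label{def:regular}
A convex, argument-wise non-decreasing $\psi:\RR^k\to\RR$ is regular if $\psi(t_{1:k})=F(\sum_i\phi(t_i))$ on $[-2,2]^k$, where $\phi$ and $F$ are twice continuously differentiable with positive derivatives on the relevant compact intervals, and $F$ is concave.
\end{definition}

The InfoNCE function $\log(\alpha+\sum_i e^{t_i})$, $\alpha>0$, is regular, and remains so at any temperature. The triplet function $\sum_i(t_i+\alpha)_+$ is regular for $\alpha\ge2$. We fix a regular $\psi$ and constants with $0<\lambda_0\le\partial_i\psi\le\lambda_1$ on $[-2,2]^k$. For $0\le j\le k$, let $\psi^{(j)}$ be the value of $\psi$ when $j$ arguments equal $b-1$ and the rest equal $0$. This is the loss under NC when exactly $j$ negatives lie outside the class of the anchor. It is strictly decreasing and concave in $j$.

\subsection{Hard-negative sampling}

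\begin{definition}[HUCL loss \cite{JNAI}]
A hardening function is a non-negative, argument-wise non-decreasing $\eta:\RR^k\to\RR$. With $v:=f(x)^\top f(x^+)$, $u_i:=f(x)^\top f(x_i^-)$, and $u-v:=(u_1-v,\ldots,u_k-v)$, the HUCL loss is
\[
L_\eta(f):=\EE_{x,x^+}\left[\frac{\EE_{x^-_{1:k}\sim\,\mathrm{IID}\,p^-}[\psi(u-v)\,\eta(u)]}{\EE_{x^-_{1:k}\sim\,\mathrm{IID}\,p^-}[\eta(u)]}\right].
\]
\end{definition}

Only the values of $\eta$ on the cube $[-1,1]^k$ matter. We define all hardening functions there and extend them by clipping each argument to $[-1,1]$.

\medskip\noindent\textbf{\textit{Profiles.}}
A \emph{profile} is a pair $\pi=(\sigma,\tau)$ of probability measures on $[-1,1]$. The profile $\pi_x$ of an anchor $x$ consists of the law of $f(x)^\top f(x')$ for $x'$ drawn from the class of $x$, and its law for $x'$ drawn from the uniform mixture of the other classes.

Given any profile, we draw $v\sim\sigma$ and pairs $(\xi_i,u_i)$, $1\le i\le k$, independently. With probability $1/C$ we set $\xi_i=0$ and draw $u_i\sim\sigma$ (a collision). Otherwise we set $\xi_i=1$ and draw $u_i\sim\tau$. Thus the $u_i$ are IID with law $\nu:=\frac1C\sigma+(1-\frac1C)\tau$. We write $|\xi|:=\sum_i\xi_i$. Conditional independence of $x$ and $x^+$ gives
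\begin{equation}\label{eq:profile}
L_\eta(f)=\EE_x[J_\eta(\pi_x)],\qquad J_\eta(\pi):=\frac{\EE[\psi(u-v)\eta(u)]}{\EE[\eta(u)]}.
\end{equation}
We measure the distance between two profiles by the sum of the Wasserstein-1 distances between their components. By coupling, the expectation of a Lipschitz function of $(u,v)$ is Lipschitz in $\pi$. Under NC, almost every anchor has the profile $\pi^*:=(\langle1\rangle,\langle b\rangle)$. The distance from $\pi$ to $\pi^*$ is
\[
D(\pi):=\EE_\sigma[1-u]+\EE_\tau|u-b|\le4.
\]

\section{Theoretical results}

\subsection{Optimality of Neural-Collapse for HUCL is undecidable}

\begin{theorem}[HUCL encodes every recursively enumerable set]\label{thm:main}
Let $C\ge2$, let $k\ge9$, let $\psi$ be regular, and let $\Rcal$ be a recursively enumerable set of positive integers. There are numbers $L^*\in\RR$ and $\delta\in(0,1)$, and continuous, piecewise polynomial, permutation-symmetric functions $\eta^{(0)},\eta^{(1)},\eta^{(2)}$, with the following properties. For every $\beta\in[0,1]$,
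\[
\eta_\beta:=\eta^{(0)}+\beta\eta^{(1)}+\beta^2\eta^{(2)}
\]
is a Lipschitz hardening function bounded away from zero, and $L_{\eta_\beta}(f)=L^*$ whenever $f$ exhibits NC. Moreover, for $\beta=1/n$:
\begin{enumerate}
\item[(i)] If $n\notin\Rcal$, then $L_{\eta_\beta}(f)\ge L^*$ for every representation $f$ of every dimension. Equality holds if, and only if, $f$ or $f/\sqrt{1-\delta}$ exhibits NC.
\item[(ii)] If $n\in\Rcal$, then some unit-sphere representation has $L_{\eta_\beta}(f)<L^*$, whereas every representation with zero within-class variance has $L_{\eta_\beta}(f)\ge L^*$.
\item[(iii)] For $n\in\Rcal$, let $d(n)$ be the least dimension of a representation with loss below $L^*$. If $\Rcal$ is not recursive, then no total computable function is an upper bound for $d(n)$ on $\Rcal$.
\end{enumerate}
\end{theorem}

By \cite[Theorems 1--3]{JNAI}, NC minimizes the UCL loss for the same $\psi$, and the HSCL loss for the same $\psi$ and every $\eta_\beta$. The behavior above therefore needs both hardening and class collision. With unit-sphere normalization, NC is the only minimizer in case (i), and it is not a minimizer in case (ii).

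\begin{corollary}[No algorithm and no formula]\label{cor:noformula}
Let $\Rcal$ be the set of indices of halting Turing machines. No algorithm decides, given $n$, whether NC minimizes $L_{\eta_{1/n}}$. Furthermore, the tight lower bound $\beta\mapsto\inf_fL_{\eta_\beta}(f)$ is not first-order definable in $(\RR,+,\cdot,<,\exp)$, even with arbitrary real constants.
\end{corollary}

The second statement excludes every finite expression built from arithmetic, $\exp$, $\log$, case distinctions, and infima or suprema over a fixed number of real variables. For InfoNCE with fixed $C$ and $k$, the bounds of \cite{JNAI} and the convex program of \cite{NABI} are expressions of this kind.

\begin{proof}
The first statement follows from (i) and (ii). By Wilkie's theorem \cite{Wilkie}, every subset of $\RR$ definable in this structure is a finite union of points and intervals. The set $\{\beta:\inf_fL_{\eta_\beta}(f)=L^*\}$ contains $1/n$ exactly when $n\notin\Rcal$. Both $\Rcal$ and its complement are infinite, so this set is not such a union.
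\end{proof}

The proof of Theorem~\ref{thm:main} has three parts. We first make NC a sharp minimum of the loss of each anchor (Sec.~\ref{sec:base}). We then perturb the hardening function to create a nearby profile with exactly the same loss, around which the loss is a prescribed form (Sec.~\ref{sec:emulate}). Finally, we choose a form whose average over a class can be negative only if a Diophantine system is solvable (Sec.~\ref{sec:count}).

\subsection{A hardening function with a sharp minimum at Neural-Collapse}\label{sec:base}

Lemma~\ref{lem:base} will fix the number $L^*$. For any bounded measurable $g$ on the cube, we write
\[
N[g](\pi):=\EE[(\psi(u-v)-L^*)\,g(u)],\qquad H[g](\pi):=\EE[g(u)].
\]
Both are linear in $g$, and $J_\eta-L^*=N[\eta]/H[\eta]$.

\begin{lemma}\label{lem:base}
There are constants $\zeta,c_0>0$ and a function $\bar\eta$ on the cube, which is a sum of two products of univariate Lipschitz piecewise polynomial functions, such that with $L^*:=J_{\bar\eta}(\pi^*)$:
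\begin{enumerate}
\item[(a)] $\bar\eta\ge\zeta$, and $\bar\eta$ has slope at least $\zeta$ in each argument;
\item[(b)] $\psi^{(k-1)}<L^*<\psi^{(2)}$;
\item[(c)] $N[\bar\eta](\pi)\ge c_0D(\pi)$ for every profile $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\pi$ and let $\bar v:=\EE_\sigma[u]$. For a univariate weight $w\ge0$ with $\EE_\nu[w]>0$, let $\nu_w$ be the probability measure proportional to $w\nu$. Let $G$ be any convex function on $[-2,2]$ with slopes in $[\lambda_0,\lambda_1]$.

\smallskip\noindent\textit{Power weights.} For $c\in[-2,0)$, an integer $p\ge1$, and $w(u)=(u-c)_+^p$, we claim that
\begin{equation}\label{eq:power}
\EE_{\nu_w}[G(u-\bar v)]\ge G(0)-\tfrac{3C\lambda_1}{p}\,\tau(u>c).
\end{equation}
This is clear if $\bar v\le c$. Otherwise, $\EE_\sigma[(u-\bar v)w(u)]=\EE_\sigma[(u-\bar v)(w(u)-w(\bar v))]\ge0$. Since $t^p(1-t)\le1/p$ for $t\ge0$, we have $(\bar v-u)w(u)\le\frac3p\,w(\bar v)\,1(u>c)$. Also $\EE_\nu[w]\ge w(\bar v)/C$ by convexity of $w$. Hence $\EE_{\nu_w}[u-\bar v]\ge-\frac{3C}p\tau(u>c)$, and Jensen's inequality gives (\ref{eq:power}).

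\smallskip\noindent\textit{A ramp weight.} From now on let $w(u):=(1-\kappa(b-u)_+)_+$, where $\kappa\ge4C\lambda_1/\lambda_0$. Put $G^*:=\frac1CG(0)+(1-\frac1C)G(b-1)$. We claim that
\begin{equation}\label{eq:ramp}
\EE_{\nu_w}[G(u-\bar v)]\ge G^*+\tfrac{\lambda_0}{8C}D(\pi).
\end{equation}
Let $X:=G(u-\bar v)-G(b-\bar v)$ and $\omega:=\EE_\nu[1-w]<1$. Pointwise, $Xw\ge X_+-\frac{\lambda_1}\kappa w(1-w)$. By concavity, $\EE_\nu[w(1-w)]\le\omega(1-\omega)$. Therefore
\begin{equation}\label{eq:ramp1}
\EE_{\nu_w}[X]\ge\frac{\EE_\nu[X_+]}{1-\omega}-\frac{\lambda_0\omega}{4C}\ge\EE_\nu[X_+]+\frac\omega2\,\EE_\nu[X_+]-\frac{\lambda_0\omega}{4C}.
\end{equation}
We also have
\begin{align}
G(b-\bar v)+\EE_\nu[X_+]&\ge G^*+\tfrac{\lambda_0}2\big(1-\bar v+\EE_\tau[(u-b)_+]\big),\label{eq:ramp2}\\
\tfrac\omega2\,\EE_\nu[X_+]&\ge\tfrac{\lambda_0}{2C}\,\omega\bar v\ge\tfrac{\lambda_0}{2C}\,\omega-\tfrac{\lambda_0}4(1-\bar v).\label{eq:ramp3}
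\end{align}
Inequality (\ref{eq:ramp2}) uses Jensen's inequality on the $\sigma$-part of $\nu$ and the lower slope bound on the $\tau$-part, which has weight at least $1/2$. Inequality (\ref{eq:ramp3}) uses $X_+\ge\lambda_0(u-b)_+\ge\lambda_0u$ on the $\sigma$-part. Finally, $\omega\ge\frac12\EE_\tau[(b-u)_+]$ because $\kappa\ge1$ and $b-u\le1$. Combining this with (\ref{eq:ramp1})--(\ref{eq:ramp3}) proves (\ref{eq:ramp}).

\smallskip\noindent\textit{The construction.} Let
\[
g_1(u):=(u_1-b/2)_+^p\prod_{i\ge2}w(u_i),\qquad g_2(u):=\prod_i(u_i+2)^p,\qquad \bar\eta:=g_1+\zeta g_2.
\]
Property (a) is immediate. Put $L_1:=J_{g_1}(\pi^*)=\EE[\psi^{(\xi_2+\cdots+\xi_k)}]$. The sum $\xi_2+\cdots+\xi_k$ is at most $k-1$, is not constant, and has mean at least $4$. Concavity and strict monotonicity of $\psi^{(j)}$ give $\psi^{(k-1)}<L_1<\psi^{(2)}$.

After reweighting by $g_1$ or $g_2$, the variables $v,u_1,\ldots,u_k$ are still independent. Replace $v$ by $\bar v$ using Jensen's inequality. Then apply (\ref{eq:power}) or (\ref{eq:ramp}) to one coordinate at a time, taking $G$ to be $\psi$ averaged over the other coordinates. Since $\tau(u>b/2)\le2C\,D(\pi)$, for a fixed sufficiently large $p$ we obtain
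\[
J_{g_1}(\pi)\ge L_1+\tfrac{\lambda_0}{8C}D(\pi)\quad\text{if }H[g_1](\pi)>0,\qquad
J_{g_2}(\pi)\ge\psi^{(0)}-\tfrac{3kC\lambda_1}p\ge\psi^{(2)}.
\]
The number $L^*$ is a weighted average of $L_1$ and $J_{g_2}(\pi^*)$, with $0<L^*-L_1=O(\zeta)$. This gives (b) for small $\zeta$. Moreover,
\begin{equation}\label{eq:mix}
N[\bar\eta]\ge\tfrac{\lambda_0}{8C}D\,H[g_1]+\big\{\zeta N[g_2]-(L^*-L_1)H[g_1]\big\}.
\end{equation}
The expression in braces vanishes at $\pi^*$ and is $O(\zeta)$-Lipschitz, so it is $O(\zeta D)$. Choose $D_0>0$, independent of $\zeta$, such that $H[g_1](\pi)\ge H[g_1](\pi^*)/2$ when $D(\pi)\le D_0$. For small $\zeta$, (\ref{eq:mix}) proves (c) in this range. If $D(\pi)>D_0$ and $\zeta$ is small, the total coefficient of $H[g_1]$ in (\ref{eq:mix}) is positive. Then $N[\bar\eta]\ge\zeta N[g_2]\ge\zeta(\psi^{(2)}-L^*)$, which proves (c) because $D\le4$.
\end{proof}

\subsection{Hardening functions can emulate arbitrary forms}\label{sec:emulate}

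Fix $m\ge1$. For small $\delta>0$ define
\[
s_j:=1-100^{-j}\delta\ \ (0\le j<m),\qquad s_m:=1,\qquad \theta_j:=1-2\cdot100^{-j}\delta\ \ (1\le j\le m).
\]
Let $S:=\{s_0,\ldots,s_m\}$, $b':=(1-\delta)b$, and $B:=\{b,b'\}$. We have $s_{j-1}<\theta_j<s_j$, and every $\theta_j$ is at distance at least $\delta_m:=100^{-m}\delta$ from $S$. For a profile $\pi=(\sigma,\tau)$ define
\[
r_j(\pi):=\sigma(u\ge\theta_j),\qquad \Delta(\pi):=\EE_\sigma[\dist(u,S)]+\EE_\tau[\dist(u,B)].
\]
Thus $r=r_{1:m}$ lists the masses of $m$ nested neighborhoods of the anchor within its class. We call $\pi$ a \emph{grid profile} if $\Delta(\pi)=0$. Two grid profiles are $\pi^*$ and $\pi^\circ:=(\langle s_0\rangle,\langle b'\rangle)$. The latter is the profile of NC scaled by $\sqrt{1-\delta}$.

\begin{theorem}[Emulation of forms]\label{thm:emulate}
For every sufficiently small $\delta>0$ there are constants $c,K>0$, a neighborhood $\Ucal$ of zero in the space of forms of degree $7$ in $r_{1:m}$, and an affine map $P\mapsto\eta^P$ with the following properties. For every $P\in\Ucal$, $\eta^P$ is a Lipschitz, piecewise polynomial, permutation-symmetric hardening function with $\eta^P\ge c$. With $\gamma_P:=H[\eta^P](\pi^\circ)$:
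\begin{enumerate}
\item[(i)] Every profile satisfies
\begin{equation}\label{eq:emulate}
J_{\eta^P}(\pi)\ge L^*+\frac{(1-r_1)P(r)}{\gamma_P}+c\,\Delta(\pi),\qquad r=r(\pi),
\end{equation}
and equality is possible only for $\pi\in\{\pi^*,\pi^\circ\}$.
\item[(ii)] $J_{\eta^P}(\pi^*)=J_{\eta^P}(\pi^\circ)=L^*$, and every grid profile with $\tau=\langle b'\rangle$ satisfies
\[
\big|J_{\eta^P}(\pi)-L^*-P(r)/\gamma_P\big|\le Kr_1^8.
\]
\end{enumerate}
\end{theorem}

The perturbations we need are not monotone. We repair this by adding a function $V$ which is steeply increasing near the grid, but whose effects on tuples with many collisions and with few collisions cancel to first order.

\begin{proof}
We choose large constants $\Lambda_1,\Lambda_2,\Lambda_3$ in this order, then $\delta$, and finally $\Ucal$. The constants $K_1,\ldots,K_6$ depend only on $C,k,\psi,\bar\eta,m$. In Steps 1--6, constants in $O(\cdot)$ may also depend on the $\Lambda_i$, but not on $\delta$ or $\pi$. We assume $\delta<1/(12C)$ and call $[1-2\delta,1]$ and $[b-\delta,b+2\delta]$ the two \emph{windows}.

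\medskip\noindent\textit{Step 1: polynomials on grid profiles.}
A grid profile is determined by $r$ and $q:=\tau(\{b\})$. These range over the fixed set
\[
\Dcal:=\{(r,q):1\ge r_1\ge\cdots\ge r_m\ge0,\ 0\le q\le1\},
\]
in which $\pi^*=(\mathbf 1,1)$ and $\pi^\circ=(0,0)$. On $\Dcal$, every $N[g]$ is a polynomial of degree at most $k+1$, and every $H[g]$ is one of degree at most $k$. Let $\|\cdot\|$ be the supremum norm on $\Dcal$. On polynomials of degree at most $k+8$, it is equivalent to the largest absolute coefficient.

For such a polynomial $Z$, let $Z_{\le7}(r)$ be the part of $Z(r,0)$ of degree at most $7$. Define
\[
\Pi Z:=Z_{\le7}(r)+\big(Z(\mathbf 1,1)-Z_{\le7}(\mathbf 1)\big)q,\qquad \Omega:=(r_1^8+q)(2-r_m-q).
\]
The map $\Pi$ is a linear projection onto the span $\Pcal$ of $q$ and the monomials in $r$ of degree at most $7$. We have $\Pi\Omega=0$. Also $\Omega\ge0$ on $\Dcal$, with zeros only at $\pi^*$ and $\pi^\circ$. We claim that
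\begin{equation}\label{eq:divide}
\Pi Z=0\quad\Longrightarrow\quad|Z|\le K_1\|Z\|\,\Omega\ \text{ on }\Dcal.
\end{equation}
If $\Pi Z=0$, each monomial of $Z$ contains $q$ or has degree at least $8$ in $r$. So $|Z|$ is at most a constant times $\|Z\|(r_1^8+q)$. Also $Z(\mathbf 1,1)=0$, so $|Z|$ is at most a constant times $\|Z\|(2-r_m-q)$. The two factors of $\Omega$ sum to at least $1$, so the smaller one is at most $2\Omega$. This proves (\ref{eq:divide}).

\medskip\noindent\textit{Step 2: producing a given polynomial approximately.}
Define continuous functions with values in $[0,1]$, linear between the stated ranges:
\begin{itemize}
\item $\chi=0$ on $u\le1/3$ and $\chi=1$ on $u\ge2/3$;
\item $\chi_j=0$ on $u\le s_{j-1}$ and $\chi_j=1$ on $u\ge s_j$, for $1\le j\le m$;
\item $\chi_0=1$ on $u\le b$ and $\chi_0=0$ on $u\ge b'$.
\end{itemize}
For a monomial $X=q^\ell r_{j_1}\cdots r_{j_h}$ with $j_1\le\cdots\le j_h$, $\ell\le2$, and $\ell+h\le9$, let
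\[
(TX)(u):=\frac{\prod_{i\le\ell}\chi_0(u_i)\ \prod_{i\le h}\chi_{j_i}(u_{\ell+i})\ \prod_{i>\ell+h}\chi(u_i)}{(\psi^{(\ell)}-L^*)\,(1-1/C)^\ell\,C^{-(k-\ell)}}.
\]
This uses $k\ge9$, and the denominator is positive by Lemma~\ref{lem:base}(b). Extend $T$ linearly. Its domain contains $\Pcal$ and $\Omega$.

Under a grid profile we have, almost surely,
\begin{equation}\label{eq:near}
\psi(u-v)=\psi^{(|\xi|)}+O(\delta).
\end{equation}
Under such a profile, $TX$ vanishes unless $|\xi|=\ell$, and $\EE[TX]=X/(\psi^{(\ell)}-L^*)$. Consequently, for every $Z$ in the domain of $T$,
\begin{equation}\label{eq:T}
\|N[TZ]-Z\|\le K_2\delta\|Z\|,\qquad|TZ|\le K_2\|Z\|,\qquad|\partial_iTZ|\le K_2\|Z\|/\delta.
\end{equation}
The last bound improves to $K_2\|Z\|$ when $u_i$ is outside both windows. By the first bound, for small $\delta$ the map $Z\mapsto\Pi N[TZ]$ is invertible on $\Pcal$, and its inverse has norm at most $2$.

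\medskip\noindent\textit{Step 3: a penalty $U$ and a monotonicity correction $V$.}
Let
\[
U(u):=\min\{\dist(u_1,S\cup B),\delta\}\prod_{i\ge2}\chi(u_i).
\]
It vanishes under grid profiles. Its slope in $u_i$ is at most $1$ in absolute value, and is $O(\delta)$ when $u_i$ is outside both windows.

Let $\xi'=(\xi_2,\ldots,\xi_k)$ and $t\in\{0,1\}$. By Lemma~\ref{lem:base}(b), $\psi^{(t+|\xi'|)}-L^*$ is positive when $\xi'$ is all zeros and negative when it is all ones. Starting from the constant $1$ and increasing one of these two values, we obtain $Y_t:\{0,1\}^{k-1}\to[1,\infty)$, independent of $\delta$, with
\begin{equation}\label{eq:balance}
\EE\big[(\psi^{(t+|\xi'|)}-L^*)\,Y_t(\xi')\big]=0.
\end{equation}
Extend $Y_t$ multilinearly to $[0,1]^{k-1}$. Define
\begin{gather*}
\omega_0(u):=(u-1+2\delta)_+,\qquad\omega_1(u):=(1-\chi(u))\min\{(u-b+\delta)_+,3\delta\},\\
V(u):=\sum_{i=1}^k\sum_{t=0}^1\omega_t(u_i)\,Y_t\big((1-\chi(u_j))_{j\ne i}\big).
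\end{gather*}
Then $V=O(\delta)$ and $V$ is $O(1)$-Lipschitz. Its slope in $u_i$ is at least $1$ when $u_i$ is inside a window, since $\chi$ is constant there. The slope is $O(\delta)$ elsewhere.

Call index $i$ \emph{stray} if $\chi(u_i)\ne1-\xi_i$. A stray $u_i$ is at distance at least $1/4$ from its own grid, which is $S$ if $\xi_i=0$ and $B$ if $\xi_i=1$. So the probability that some index is stray is $O(\Delta)$. If no index is stray, then $V(u)$ equals
\[
V'(u,\xi):=\sum_i\omega_{\xi_i}(u_i)\,Y_{\xi_i}\big((\xi_j)_{j\ne i}\big).
\]
Conditioning the $i$-th term on $(\xi_i,u_i)$ and using (\ref{eq:balance}) gives $\EE[(\psi^{(|\xi|)}-L^*)V']=0$. Since $V$ and $V'$ are both $O(\delta)$, every profile satisfies
\begin{equation}\label{eq:V}
\EE\big[(\psi^{(|\xi|)}-L^*)\,V(u)\big]=O(\delta\Delta).
\end{equation}
Together with (\ref{eq:near}), this gives $\|N[V]\|=O(\delta^2)$.

\medskip\noindent\textit{Step 4: exact cancellation on the grid.}
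For $Z\in\Pcal$ to be chosen, let
\[
\hat\eta:=\bar\eta+\delta\,T(Z+\Lambda_1\Omega)+\Lambda_2U+\Lambda_3V.
\]
Grid profiles have $D\le2\delta$, and $N[\bar\eta](\pi^*)=0$, so $\|N[\bar\eta]\|\le K_3\delta$. On $\Dcal$,
\[
\delta^{-1}N[\hat\eta]=\delta^{-1}N[\bar\eta]+N[TZ]+\Lambda_1\Omega+O(\delta),
\]
where the error is a polynomial that does not depend on $Z$. By Step 2, there is a unique $Z\in\Pcal$ for which $\Pi N[\hat\eta]=0$, and we choose it. Since $\Pi\Omega=0$, we have $\|Z\|\le K_4:=2\|\Pi\|(K_3+1)$ once $\delta$ is small in terms of the $\Lambda_i$.

The polynomial $\delta^{-1}N[\hat\eta]-\Lambda_1\Omega$ is then annihilated by $\Pi$ and has norm at most $K_5:=K_3+K_4+1$. Choose $\Lambda_1\ge K_1K_5+1$. By (\ref{eq:divide}),
\begin{equation}\label{eq:grid}
\Pi N[\hat\eta]=0\qquad\text{and}\qquad N[\hat\eta]\ge\delta\,\Omega\ \text{ on }\Dcal.
\end{equation}

\medskip\noindent\textit{Step 5: leaving the grid has a linear cost.}
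Given any profile $\pi$, round each sample from $\sigma$ to the nearest point of $S$ and each sample from $\tau$ to the nearest point of $B$, breaking ties upward. We denote rounded samples by a tilde and the resulting grid profile by $\tilde\pi$. Let
\[
\Delta_\delta:=\EE_\sigma[\min\{|u-\tilde u|,\delta\}]+\EE_\tau[\min\{|u-\tilde u|,\delta\}].
\]
We first prove that, for small $\delta$,
\begin{equation}\label{eq:roundbase}
N[\bar\eta](\pi)-N[\bar\eta](\tilde\pi)\ge\tfrac{c_0}2\Delta-K_6\Delta_\delta.
\end{equation}

Let $z$ consist of $2k+1$ independent variables: $v\sim\sigma$ and, for each $i$, one sample from $\sigma$ and one from $\tau$, between which $\xi_i$ selects $u_i$. Averaging over $\xi$ gives $N[\bar\eta](\pi)=\EE[\Phi(z)]$ for a fixed Lipschitz function $\Phi$. Recall that $\psi$ is twice continuously differentiable on $[-2,2]^k$ and that $\bar\eta$ is a sum of products of univariate Lipschitz functions. Hence a mixed second difference of $\Phi$, with steps $h,h'$ in two distinct coordinates, is $O(|hh'|)$.

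Let $z^*$ be the value of $z$ under $\pi^*$, so that $\Phi(z^*)=0$. Let $\Phi_l(t)$ be the value of $\Phi$ when the $l$-th coordinate of $z^*$ is replaced by $t$. Change $\tilde z$ into $z$ one coordinate at a time. Each coordinate of $\tilde z$ is within $\delta$ of that of $z^*$, so the $l$-th increment of $\Phi$ equals
\[
\Phi_l(z_l)-\Phi_l(\tilde z_l)+O\Big(|z_l-\tilde z_l|\sum_{l'\ne l}\big(|z_{l'}-\tilde z_{l'}|+\delta\big)\Big).
\]
Let $I_0$ and $I_1$ be the sums of the $\Phi_l$ over the $\sigma$-coordinates and the $\tau$-coordinates, respectively. By independence,
\begin{equation}\label{eq:influence}
N[\bar\eta](\pi)-N[\bar\eta](\tilde\pi)=\EE_\sigma[I_0(u)-I_0(\tilde u)]+\EE_\tau[I_1(u)-I_1(\tilde u)]+O(\Delta(\Delta+\delta)).
\end{equation}

Apply Lemma~\ref{lem:base}(c) to $((1-t)\langle1\rangle+t\langle u\rangle,\langle b\rangle)$, divide by $t$, and let $t\downarrow0$. This gives $I_0(u)\ge c_0(1-u)$. In the same way, $I_1(u)\ge c_0|u-b|$. Both functions are $K'$-Lipschitz for some fixed $K'$, and $I_0(1)=I_1(b)=0$. Since $1\in S$ and $b\in B$, each of them satisfies
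\[
I(u)-I(\tilde u)\ge\max\big\{-K'|u-\tilde u|,\ c_0|u-\tilde u|-K'\delta\big\}\ge c_0|u-\tilde u|-(K'+c_0)\min\{|u-\tilde u|,\delta\}.
\]
With (\ref{eq:influence}), this proves (\ref{eq:roundbase}) when $\Delta$ and $\delta$ are at most a fixed constant $\Delta_0>0$. If $\Delta>\Delta_0$, then $N[\bar\eta](\pi)\ge c_0D(\pi)\ge c_0\Delta$ and $N[\bar\eta](\tilde\pi)\le K_3\delta$. So (\ref{eq:roundbase}) again holds for small $\delta$.

Next, $g:=\hat\eta-\bar\eta$ is $O(\delta)$ and is $O(1)$-Lipschitz. Therefore
\begin{align*}
N[g](\pi)-N[g](\tilde\pi)
&=\EE\big[(\psi(u-v)-\psi(\tilde u-\tilde v))\,g(u)\big]+\EE\big[(\psi(\tilde u-\tilde v)-L^*)(g(u)-g(\tilde u))\big]\\
&=\EE\big[(\psi^{(|\xi|)}-L^*)(g(u)-g(\tilde u))\big]+O(\delta\Delta),
\end{align*}
where the second equality uses (\ref{eq:near}). The three terms of $g$ contribute to the last expectation as follows.
\begin{itemize}
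\item By (\ref{eq:T}), the term $\delta T(Z+\Lambda_1\Omega)$ changes by at most a constant times $\sum_i\min\{|u_i-\tilde u_i|,\delta\}$. It contributes at least $-K_7\Delta_\delta$, where $K_7$ depends on $\Lambda_1$ but not on $\Lambda_2$, $\Lambda_3$, or $\delta$.
\item We have $U(\tilde u)=0$. If no index is stray, then $U(u)=\min\{|u_1-\tilde u_1|,\delta\}\,1(\xi'=0)$. So $\Lambda_2U$ contributes at least $\Lambda_2c_1\Delta_\delta-O(\delta\Delta)$, where $c_1:=(\psi^{(1)}-L^*)C^{-k}>0$.
\item By (\ref{eq:V}), applied to $\pi$ and to $\tilde\pi$, the term $\Lambda_3V$ contributes $O(\delta\Delta)$.
\end{itemize}
Choose $\Lambda_2\ge(K_6+K_7)/c_1$. Adding (\ref{eq:roundbase}) and using (\ref{eq:grid}), we obtain for small $\delta$
\begin{equation}\label{eq:well}
N[\hat\eta](\pi)\ge\tfrac{c_0}4\Delta(\pi)+\delta\,\Omega(\tilde\pi)\qquad\text{for every profile }\pi.
\end{equation}

\medskip\noindent\textit{Step 6: monotonicity.}
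Choose $\Lambda_3\ge K_2(K_4+\Lambda_1\|\Omega\|)+\Lambda_2$. The function $g$ is continuous and piecewise linear in each argument. Its slope in $u_i$ is non-negative inside the windows and is $O(\delta)$ outside them. Now fix $\delta$ small enough for all preceding requirements, and so that $|g|$ and the absolute slopes outside the windows are at most $\zeta/2$. By Lemma~\ref{lem:base}(a), $\hat\eta\ge\zeta/2$, and $\hat\eta$ has slope at least $\zeta/2$ in each argument.

\medskip\noindent\textit{Step 7: inserting the form.}
Constants may now depend on $\delta$. Put $W:=(1-r_1)P(r)$. Let $Z_P\in\Pcal$ solve $\Pi N[TZ_P]=\Pi W$, and set
\[
\eta^P:=\hat\eta+TZ_P.
\]
This is affine in $P$. For small $\|P\|$, it is argument-wise non-decreasing and at least $\zeta/4$. For any profile define
\[
R(\pi):=N[TZ_P](\pi)-W(r(\pi))\,H[\eta^P](\pi)/\gamma_P,
\]
so that
\begin{equation}\label{eq:identity}
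H[\eta^P]\cdot\big(J_{\eta^P}-L^*-W/\gamma_P\big)=N[\hat\eta]+R.
\end{equation}
The polynomial $W$ has no terms of degree below $7$ and vanishes at $\pi^*$, while $H[\eta^P]/\gamma_P$ equals $1$ at $\pi^\circ$. Hence $\Pi(W H[\eta^P]/\gamma_P)=\Pi W$, that is, $\Pi R=0$. By (\ref{eq:divide}), $|R(\tilde\pi)|=O(\|P\|\,\Omega(\tilde\pi))$.

A sample that crosses $\theta_j$ when rounded moves by at least $\delta_m$. So $|r_j(\pi)-r_j(\tilde\pi)|\le\Delta/\delta_m$, and therefore $|R(\pi)-R(\tilde\pi)|=O(\|P\|\Delta)$. By (\ref{eq:well}), for small $\|P\|$ the right side of (\ref{eq:identity}) is at least $\frac{c_0}8\Delta+\frac\delta2\Omega(\tilde\pi)$. This is positive unless $\pi\in\{\pi^*,\pi^\circ\}$. Since $H[\eta^P]$ is bounded above, (i) follows for a small enough $c$.

On $\Dcal$, the right side of (\ref{eq:identity}) is annihilated by $\Pi$, so it is $O(\Omega)$. Part (ii) follows because $\Omega$ and $W$ vanish at $\pi^*$ and $\pi^\circ$, $\Omega(r,0)\le2r_1^8$, and $W-P=O(r_1^8)$. Finally, average $\eta^P$ over all permutations of its arguments. This changes neither $N[\eta^P]$ nor $H[\eta^P]$, because $\psi$ is symmetric and the $u_i$ are IID.
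\end{proof}

\subsection{Nested clusters encode Diophantine equations}\label{sec:count}

\begin{definition}[Hierarchy]
A hierarchy on a probability space is a sequence $\Kcal_1,\ldots,\Kcal_m$ of finite families of measurable sets, called cells. The cells in each family are disjoint, and each cell of $\Kcal_{j+1}$ lies in a cell of $\Kcal_j$. It is complete if every $\Kcal_j$ is a partition. We let $\rho_j(z)$ be the probability of the level-$j$ cell containing $z$, or zero if there is none, and write $\rho=\rho_{1:m}$.
\end{definition}

Let $m\ge4$, and let $Q_1,\ldots,Q_h$ be integer polynomials of degree at most $2$ in variables $a_{1:m-3}$. Let $A\ge1$ bound the sum of the absolute values of the non-constant coefficients of each $Q_i$. Writing $p:=r_1-r_2$, define the quadratic forms
\[
\widehat Q_i(r):=p^2\,Q_i\Big(\frac{r_2-r_3}p,\ldots,\frac{r_{m-2}-r_{m-1}}p\Big)
\]
and the form of degree $7$
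\begin{equation}\label{eq:form}
P_Q(r):=144A^2\,r_1^4\,r_2\,(r_m-p)^2+(r_{m-1}-r_m)\,p^2\Big(4\sum_i\widehat Q_i(r)^2-p^4\Big).
\end{equation}
The first term pushes the finest cells inside a level-$2$ cell toward a common mass $p$. This makes the masses of the intermediate cells nearly integer multiples of $p$. The second term can be negative only when these multiples nearly solve the equations.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] If a hierarchy satisfies $\EE[(1-\rho_1)P_Q(\rho)]<0$, then $Q_1=\cdots=Q_h=0$ has a solution in $\{0,1,\ldots,|\Kcal_m|\}^{m-3}$.
\item[(b)] If the system has a solution in non-negative integers, then some complete hierarchy on a finite probability space satisfies $\EE[P_Q(\rho)]<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Outside the level-$2$ cells, $P_Q(\rho)=0$. On each level-$2$ cell, $\rho_1$ is constant. So some level-$2$ cell $\Gamma$ has $\int_\Gamma P_Q(\rho)<0$. On $\Gamma$, the number $p=\rho_1-\rho_2$ is constant. It is positive, since $P_Q(\rho)\ge0$ when $p=0$. Write $\rho_2=Mp$ and $\rho_1=(M+1)p$ on $\Gamma$, and let $E:=p^{-3}\int_\Gamma(\rho_m-p)^2$.

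The first term of (\ref{eq:form}) integrates over $\Gamma$ to $144A^2(M+1)^4MEp^8$. The second is at least $-Mp^7$ pointwise, so its integral is at least $-M^2p^8$. Hence
\begin{equation}\label{eq:smallE}
2\sqrt{ME}<\frac1{6A(M+1)}.
\end{equation}

The second term is negative at some $z\in\Gamma$. Then $\rho_{m-1}(z)>0$, so $z$ lies in cells $\Gamma=\Gamma_2\supseteq\Gamma_3\supseteq\cdots\supseteq\Gamma_{m-1}$ of levels $2,\ldots,m-1$. Let $a_lp$ be the mass of $\Gamma_{l+1}\setminus\Gamma_{l+2}$. Negativity at $z$ gives $|Q_i(a)|<1/2$ for all $i$.

Let $a_l^*$ count the level-$m$ cells in $\Gamma_{l+1}\setminus\Gamma_{l+2}$ that have mass at least $p/2$. Every level-$m$ cell lies in this set or is disjoint from it. A cell of mass $tp$ in this set contributes $t$ to $a_l$ and $1(t\ge1/2)$ to $a_l^*$, and $|t-1(t\ge1/2)|\le2t|t-1|$. On the part covered by no level-$m$ cell, $|\rho_m/p-1|=1$. Thus, by the Cauchy--Schwarz inequality,
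\[
|a_l-a_l^*|\le\frac2p\int_\Gamma\Big|\frac{\rho_m}p-1\Big|\le2\sqrt{ME}.
\]
Since $0\le a_l\le M$ and $0\le a_l^*\le2M$, inequality (\ref{eq:smallE}) gives
\[
|Q_i(a)-Q_i(a^*)|\le3A(M+1)\cdot2\sqrt{ME}<1/2.
\]
The integer $Q_i(a^*)$ therefore has absolute value below $1$, so it is zero.

(b) Given a solution $a$, let $M:=2+\sum_la_l$ and $p:=1/(M+1)$. Take $M$ heavy points of mass $p$ and $M'$ light points of mass $p/M'$. Let $\Gamma_2$ be the set of heavy points. Obtain $\Gamma_{l+2}$ from $\Gamma_{l+1}$ by removing $a_l$ points, so that $\Gamma_{m-1}$ has two points. Level $1$ is the whole space. For $2\le j<m$, level $j$ consists of $\Gamma_j$ and the singletons outside it. Level $m$ consists of all singletons.

The first term of (\ref{eq:form}) vanishes at heavy points and is at most $144A^2/M'$ at light points. The second term equals $-p^7$ on $\Gamma_{m-1}$ and vanishes elsewhere. So $\EE[P_Q(\rho)]\le-2p^8+144A^2/M'$, which is negative for large $M'$.
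\end{proof}

The neighborhoods defined by an arbitrary representation need not form a hierarchy. The next lemma bounds the defect linearly in the distance of the inner products from $S$, uniformly in the dimension.

\begin{lemma}\label{lem:clean}
Let $z,z'$ be IID in the unit ball of $\RR^d$. Put $r_j(z):=\Pr(z^\top z'\ge\theta_j\mid z)$ and $\bar\Delta:=\EE[\dist(z^\top z',S)]$. There is a hierarchy for the law of $z$ such that
\[
\EE|r_j(z)-\rho_j(z)|\le3m\bar\Delta/\delta_m\quad(1\le j\le m),\qquad|\Kcal_m|\le(1+\delta_m^{-1/2})^{md}.
\]
\end{lemma}

\begin{proof}
The function $\varrho(z,z'):=\sqrt{1-z^\top z'}$ satisfies the triangle inequality on the unit ball. Indeed, any three points, distinct or not, can be made unit vectors by appending mutually orthogonal components, and then $\sqrt2\varrho$ is their Euclidean distance.

Fix $j$ and put $t:=\sqrt{1-\theta_j}$. Then $r_j(z)$ is the mass of the ball $\{\varrho(z,\cdot)\le t\}$. Let $e(z)$ be the mass of the annulus $\{t<\varrho(z,\cdot)\le5t\}$. On this annulus, $2\cdot100^{-j}\delta<1-z^\top z'\le50\cdot100^{-j}\delta$, so $\dist(z^\top z',S)\ge\delta_m$. Hence $\EE[e(z)]\le\bar\Delta/\delta_m$.

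Call $z$ \emph{good} if $r_j(z)>e(z)$. Suppose $z,z'$ are good and $\varrho(z,z')\le4t$. If their balls were disjoint, each ball would lie in the annulus of the other point, giving
\[
r_j(z')\le e(z)<r_j(z)\le e(z')<r_j(z').
\]
So the balls meet, and $\varrho(z,z')\le2t$. A good point has a non-empty ball, so also $\varrho(z,z)\le2t$. It follows that $\varrho\le2t$ is an equivalence relation $\sim_j$ on the good points, with Borel classes.

Inequivalent good points satisfy $\|z-z'\|^2=2\varrho(z,z')^2-\varrho(z,z)^2-\varrho(z',z')^2>24t^2$. Comparing volumes shows that there are at most $(1+1/t)^d\le(1+\delta_m^{-1/2})^d$ classes. The events $\{z\sim_jz'\}$ and $\{z^\top z'\ge\theta_j\}$ differ only if $t<\varrho(z,z')\le2t$, or if $\varrho(z,z')\le t$ and one of the two points is not good. This has probability at most
\[
\EE[e(z)]+2\,\EE[r_j(z)\,1(z\text{ not good})]\le3\bar\Delta/\delta_m.
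\]

Let the level-$j$ cells be the non-empty intersections of one class from each of $\sim_1,\ldots,\sim_j$. Since $\theta_1<\cdots<\theta_m$, the event that $z,z'$ share a level-$j$ cell differs from $\{z^\top z'\ge\theta_j\}$ with probability at most $3m\bar\Delta/\delta_m$. Both claims follow.
\end{proof}

\subsection{Proof of undecidability and the case of mild hardening}

\noindent\textit{Proof of Theorem~\ref{thm:main}.}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial such that $n\in\Rcal$ if, and only if, it has a zero in non-negative integers with first coordinate $n$. Use the standard reduction to degree two, introducing a new variable and a defining quadratic equation for each product needed to build its monomials. This gives polynomials $Q_2,\ldots,Q_h$ of degree at most $2$ in variables $a_{1:m-3}$, none depending on $n$. With $Q_1:=a_1-n$, the system is solvable in non-negative integers exactly when $n\in\Rcal$.

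The bound $A$ can be chosen independently of $n$. So the form (\ref{eq:form}), which we call $P_n$, is a quadratic polynomial in $n$. There is therefore a family of forms $P^\beta$, quadratic in $\beta$, with $P^{1/n}=n^{-2}P_n$. Apply Theorem~\ref{thm:emulate} and set
\[
\eta_\beta:=\eta^{\varepsilon P^\beta},\qquad\gamma:=\gamma_{\varepsilon P^\beta}\ge c,\qquad W:=\varepsilon(1-r_1)P^\beta.
\]
Choose $\varepsilon>0$ so small that, for all $\beta\in[0,1]$, we have $\varepsilon P^\beta\in\Ucal$ and all partial derivatives of $W/\gamma$ on $[0,1]^m$ are at most $c\delta_m/(3m^2)$ in absolute value. Theorem~\ref{thm:emulate} gives the properties of $\eta_\beta$ stated before (i). Now let $\beta=1/n$.

\medskip\noindent\textit{Proof of (i) and (iii).}
Let $f$ have dimension $d$. Fix a class $y$ and apply Lemma~\ref{lem:clean} to the law of $f(x)$ given $y$. Then $r(\pi_x)=r(f(x))$ and $\bar\Delta\le\EE[\Delta(\pi_x)\mid y]$. By (\ref{eq:emulate}) and the choice of $\varepsilon$,
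\begin{equation}\label{eq:final}
\EE[J_{\eta_\beta}(\pi_x)\mid y]-L^*\ge\EE\big[W(r(\pi_x))/\gamma+c\Delta(\pi_x)\bigm|y\big]\ge\frac{\varepsilon}{n^2\gamma}\,\EE[(1-\rho_1)P_n(\rho)].
\end{equation}
If $L_{\eta_\beta}(f)<L^*$, the left side is negative for some $y$. Lemma~\ref{lem:count}(a) then gives a solution whose entries are at most $(1+\delta_m^{-1/2})^{md}$. This proves the lower bound in (i). It also proves (iii), because a computable bound on $d(n)$ would let us decide membership in $\Rcal$ by a finite search.

Suppose $n\notin\Rcal$ and $L_{\eta_\beta}(f)=L^*$. Then the first inequality in (\ref{eq:final}) is an equality for every $y$. So almost every anchor has profile $\pi^*$ or $\pi^\circ$. For independent anchors from two different classes, their inner product, $b$ or $b'$, almost surely determines both profiles. Their profiles therefore agree almost surely, and by independence a single profile is shared by almost all anchors.

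Thus, for some $s\in\{1,1-\delta\}$, inner products are almost surely $s$ within a class and $sb$ across classes. By continuity, $z^\top z'=s$ for all $z,z'$ in the support of the image of a class, including $z=z'$. That support is therefore a single point, and $f/\sqrt s$ exhibits NC. The converse follows from Theorem~\ref{thm:emulate}(ii).

\medskip\noindent\textit{Proof of (ii).}
If $f$ has zero within-class variance, then $\sigma$ is a point mass for almost every anchor. So $r_1=1$ or $r=0$, and in both cases $W(r)=0$. By (\ref{eq:emulate}), $L_{\eta_\beta}(f)\ge L^*$.

Now let $n\in\Rcal$, and take the complete hierarchy of Lemma~\ref{lem:count}(b), with mass vector $\rho$. Form the disjoint union of $M$ copies, each with total mass $1/M$. Since $s(\cdot|y)$ is atomless, this hierarchy can be realized on each $\Xcal_y$. Let $\Gamma_j(x)$ be the level-$j$ cell containing $x$. Take unit vectors $\mu_{1:C}$ with mutual inner products $b$. For every class, level $j$, and level-$j$ cell $\Gamma$, take a unit vector $e_{j,\Gamma}$, with all of these orthogonal to each other and to $\mu_{1:C}$. Define
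\[
f(x):=\sqrt{s_0}\,\mu_y+\sum_{j=1}^m\sqrt{s_j-s_{j-1}}\;e_{j,\Gamma_j(x)},\qquad x\in\Xcal_y.
\]
Then $\|f(x)\|^2=s_m=1$. Inner products across classes equal $s_0b=b'$. Within a class, the inner product is $s_j$, where $j$ is the number of levels at which the two points share a cell. Every anchor therefore has a grid profile with $\tau=\langle b'\rangle$, and $r(\pi_x)$ is distributed as $\rho/M$. By Theorem~\ref{thm:emulate}(ii) and homogeneity,
\[
L_{\eta_\beta}(f)-L^*\le\frac{\varepsilon\,\EE[P_n(\rho)]}{n^2\gamma M^7}+\frac K{M^8},
\]
which is negative for large $M$. \hfill\qedsymbol

\begin{remark}
The undecidability is not hidden in real constants. Every freely chosen parameter can be rational. The remaining numbers, namely $L^*$, the values of $Y_t$, and the coefficients of $T$, $Z$, and $Z_P$, are obtained by field operations from values of $\psi$ at rational points. Thus $\eta^{(0)},\eta^{(1)},\eta^{(2)}$ have finitely many pieces and computable coefficients for InfoNCE with rational $\alpha$. For the triplet function with rational $\alpha\ge2$, all coefficients and $L^*$ are rational.
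\end{remark}

The constant hardening function gives the UCL loss, which NC minimizes. The next result shows that undecidability occurs in every uniform neighborhood of this case.

\begin{corollary}[Arbitrarily mild hardening]\label{cor:mild}
Let $C=2$, $k\ge9$, and $\psi(t_{1:k})=\log(\alpha+\sum_ie^{t_i})$ with $\alpha>0$. For every $\varepsilon_0>0$, the family in Theorem~\ref{thm:main} can be chosen so that $|\eta_\beta-1|\le\varepsilon_0$ everywhere, for all $\beta\in[0,1]$.
\end{corollary}

\begin{proof}
Here $b=-1$, so the ramp weight equals $1$ on $[-1,1]$. In Lemma~\ref{lem:base}, take $g_1\equiv1$ and apply (\ref{eq:ramp}) to all $k$ coordinates. Then $L_1=\EE[\psi^{(|\xi|)}]$, and the only step that needs a new argument is $L_1>\psi^{(k-1)}$. Write $\psi^{(k-j)}=\log(a+jh)$, where $a:=\alpha+ke^{-2}>1$ and $h:=1-e^{-2}<1$. Since $\Pr(|\xi|\le k-2)\ge1/2$ and $\Pr(|\xi|=k)=2^{-k}$,
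\[
L_1-\psi^{(k-1)}\ge\frac12\cdot\frac h{a+2h}-2^{-k}\,\frac ha\ge\frac ha\Big(\frac16-2^{-k}\Big)>0.
\]
Before symmetrization, $\eta_\beta-1=\zeta g_2+(\hat\eta-\bar\eta)+TZ_{\varepsilon P^\beta}$. Choosing $\zeta$, then $\delta$, then $\varepsilon$ small makes each term at most $\varepsilon_0/3$ in absolute value.
\end{proof}

\section{Approximate achievability of global optima}

Exact optimality may require an enormous dimension, but approximate optimality does not. The proof is a standard random projection argument in the style of Johnson and Lindenstrauss \cite{JL}.

\begin{theorem}[Near-optimal representations in moderate dimension]\label{thm:approx}
Let $\eta$ be a Lipschitz hardening function bounded away from zero. There is a constant $K$, depending only on $\psi$ and on the bounds and Lipschitz constant of $\eta$ on the cube, such that for every $d$,
\[
\inf_{f\text{ of dimension }d}L_\eta(f)\le\inf_fL_\eta(f)+K/\sqrt d.
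\]
\end{theorem}

\begin{proof}
Let $f$ have any dimension, and let $G$ be a matrix with $d$ rows and IID Gaussian entries of mean $0$ and variance $1/d$. For $z,z'$ in the unit ball, $(Gz)^\top Gz'$ has mean $z^\top z'$ and variance at most $2/d$. Let $\hat z$ be the projection of $Gz$ onto the unit ball. Then $\|\hat z-Gz\|\le\big|\|Gz\|^2-\|z\|^2\big|$, whose second moment is at most $2/d$. Since $\EE\|Gz\|^2\le1$, the Cauchy--Schwarz inequality gives
\[
\EE_G|\hat z^\top\hat z'-z^\top z'|\le3\sqrt{2/d}.
\]
So replacing $f(x)$ by its projected image moves each profile by at most $6\sqrt{2/d}$ in expectation. The function $J_\eta$ is Lipschitz in the profile, because its denominator is bounded away from zero. By (\ref{eq:profile}), some $G$ increases the loss by at most $K/\sqrt d$.
\end{proof}

The constant is uniform over the family $\eta_\beta$. Hence, when $n\in\Rcal$ and $d(n)>1$, NC is suboptimal by at most $K/\sqrt{d(n)-1}$. For non-recursive $\Rcal$, Theorem~\ref{thm:main} therefore cannot be strengthened to give a fixed gap in the loss between cases (i) and (ii).

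\section{Conclusion and open questions}

The tight lower bounds of \cite{JNAI} for SCL, HSCL, and UCL have no counterpart of equal generality for HUCL. Already with two balanced classes, conditionally independent positives, the InfoNCE loss, and a nearly constant hardening function, the optimality of NC is undecidable. The optimal loss has no finite-dimensional exponential-algebraic description, and the dimension needed to beat NC has no computable bound. An exact theory of HUCL must therefore restrict the hardening function beyond positivity, monotonicity, symmetry, and Lipschitz continuity, or else restrict the representations.

Three questions remain. First, our hardening functions couple the negative samples, and we do not know whether undecidability persists for products of univariate functions. Second, the condition $k\ge9$ comes from the degree of $\Omega$, and we do not know the smallest possible $k$. Third, our construction uses unbounded dimension, and it does not determine whether the problem is decidable when the representation dimension is fixed.

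\end{document}
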